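# When One Cut Determines the Size of a Slotted Ring

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider unit demands on an undirected ring, each of which must be given a direction and a time slot. Let C\* be the minimum number of slots, and let T\* be the largest number of demands separated by a two-edge cut. It is known that T\*/2 ≤ C\* ≤ T\*, and that computing C\* is NP-hard. We ask what forces an instance toward the upper end of this range. Let Γ be the largest number of slots needed by the demands across a single cut, a quantity that is computable by matching. We prove that

Γ ≤ C\* ≤ max{Γ, 3T\*/4 + 8},

and we give a polynomial-time algorithm that meets the upper bound. Thus, whenever more than 3T\*/4 + 8 slots are needed, one cut determines the optimum exactly, and an optimal solution can be found efficiently. The coefficient 3/4 is best possible. The formula fails for unsplittable demands of unequal sizes.

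## 1. Introduction

On a SONET ring without time-slot interchange, a connection occupies the same slot on every link of its route. The same restriction applies to wavelengths on an optical ring without converters. It can be expensive: a ring may need almost twice the capacity that its link loads suggest.

Carpenter, Cosares and Saniee [CCS97] formulated the associated sizing problem as the Demand Routing and Slotting Problem (DRSP). They showed that T\* slots always suffice, where T\* is the maximum demand across a cut, while the linear relaxation has value z\* = T\*/2. They also observed that the upper bound is attained by demands joining opposite nodes, because no two such demands can share a slot.

Their example has a special feature. All of its demands pass through one cut, so its cost can be established without looking at the rest of the ring. Is every expensive instance expensive for such a reason? If so, how expensive must it be? For unit demands, we answer both questions:

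1. An instance that needs more than 3T\*/4 + 8 slots needs exactly as many as the demands across one of its cuts. Such instances can be recognized and solved optimally in polynomial time.
2. The coefficient 3/4 cannot be lowered.
3. If κ is the largest number of pairwise crossing demands, then C\* ≤ max{(T\*+κ)/2, 3T\*/4 + 8}. In particular, when T\* > 32, the bound C\* ≤ T\* is attained only if the instance contains T\* pairwise crossing demands, as in the example of [CCS97].

Section 2 reviews earlier bounds, and Section 3 introduces the one-cut bound. Section 4 constructs an initial routing. In Section 5 we assign slots, revising the routing as we go, and then examine the limits of the result. Section 6 mentions some remaining questions.

## 2. Earlier Bounds on Ring Size

Unit demands model traffic that may be split into integral parts. Without slotting constraints, the theorem of Okamura and Seymour [OS81] gives a routing whose load is within one of z\*, and the minimum load can be found in polynomial time [Fra85], [SSW98]. With slotting constraints, the problem is NP-hard [EJ01].

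Most work on the slotted problem concerns approximation. A factor of 2 appears in [RU94] and [CCS97]. For unit demands on n nodes, Cheng [Che04] obtained 2 − 1/Θ(log n). Kumar [Kum98] obtained 3/2 + 1/(2e) + o(1) by randomized rounding, provided that the optimum is large relative to log n. Our algorithm returns either an optimal solution or one with at most 3z\*/2 + 8 slots, so its asymptotic ratio is at most 3/2. Our main concern, however, is the exact formula.

Once the routes are fixed, slotting is circular arc coloring. Tucker [Tuck75] proved that a family of load L can be colored with about 3L/2 colors if no three arcs cover the circle. Karapetian [Kar80] proved that 3/2 times the clique number always suffices. These are the closest structural results that we know, and our sweeps around the ring descend from Tucker's. They do not address the choice of routes. Choosing routes to minimize the clique number is studied in [SE04] and [EMRTT23], where pairwise crossing demands also serve as a lower bound.

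The form of our result resembles the Goldberg–Seymour theorem on edge coloring [CJZ19]: above a threshold, an NP-hard coloring parameter equals a lower bound from matching theory. We do not use that theorem.

## 3. Notation and Problem Formulation

### 3.1. Notation

A *demand* is a pair of distinct nodes of the ring, and its two *routes* are the paths between them. The same pair may occur many times. Until Section 5.4, all demands have unit size. A solution gives each demand a route and a slot, so that routes in the same slot share no edge. Running times are polynomial in the numbers of nodes and unit demands.

Two edges e and f form a *cut*. We write D(e,f) for the set of demands whose endpoints it separates, and T\* for the maximum of |D(e,f)|.

Two demands *cross* if their four endpoints are distinct and alternate around the ring. Otherwise they are *parallel*. Two demands have edge-disjoint routes precisely when they are parallel.

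For a set Y of demands, let G(Y) be the graph on Y that joins parallel demands. Let π(Y) be the least number of classes in a partition of Y into singletons and parallel pairs. Then:

- π(Y) is |Y| minus the size of a maximum matching in G(Y);
- Y can be served with π(Y) slots;
- π does not decrease when demands are added.

If G(Y) has u components of odd order, then

π(Y) ≥ (|Y| + u)/2.  (1)

We use the Gallai–Edmonds theorem [LP86] in the following form. One can find in polynomial time a subset M ⊆ Y such that

π(Y) = π(M) = (|M| + u)/2,  (2)

where u is the number of odd components of G(M). Moreover, each even component of G(M) has a perfect matching, and each odd component has one after the deletion of any one of its vertices.

### 3.2. The One-Cut Bound

A route of a demand in D(e,f) uses exactly one of e and f. A slot therefore holds at most two such demands, and the demands of D(e,f) alone need exactly π(D(e,f)) slots. For a set V of demands, define

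Γ(V) = max over all cuts of π(V ∩ D(e,f)).

We write Γ for its value on the whole instance. It is computed with one matching per cut.

**Observation 1:** Every routing contains Γ routes that overlap pairwise. Hence T\*/2 ≤ Γ ≤ C\*.

**Proof:** Given a routing, join two demands of D(e,f) if their routes are edge-disjoint. This subgraph of G(D(e,f)) is bipartite, with the users of e on one side and the users of f on the other. By König's theorem, it has an independent set of size at least π(D(e,f)). Finally, π(D(e,f)) ≥ |D(e,f)|/2. ■

The next lemma produces cuts from crossings.

**Lemma 1:** Let A and B be nonempty sets of demands such that every member of A crosses every member of B. Let H ∈ A have endpoints p and q. Then there is a cut e, f that separates every demand of A ∪ B. Moreover, the clockwise walks from p to e and from q to f meet no endpoint of a demand in B.

**Proof:** Each demand in B has one endpoint in the interior of each route of H. Let x and y be the first endpoints of demands in B that are met clockwise from p and from q, respectively. Let e and f be the edges by which these walks enter x and y. This cut separates every demand in B.

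Suppose that a demand has both endpoints on the side of the cut that begins at x, and consider its route within that side. Some demand in B has one endpoint at x and the other on the opposite side. Neither of these endpoints is interior to the route, so the two demands do not cross. The same argument applies to the side that begins at y. Hence the cut separates every demand in A. ■

**Lemma 2:** If G(Y) is disconnected, then π(Y) ≤ Γ(Y). In general, π(Y) ≤ max{Γ(Y), ⌈|Y|/2⌉}.

**Proof:** For the first statement, apply Lemma 1 to one component and the rest of Y. For the second, take M as in (2). If u ≥ 2, then π(Y) = π(M) ≤ Γ(M) ≤ Γ(Y). Otherwise π(Y) ≤ ⌈|Y|/2⌉. ■

## 4. The Routing Problem

We identify the ring with the real line modulo 1, so that clockwise is the increasing direction. The edges need not have equal lengths. A route is represented by an open interval of length less than 1, or by any integer translate of that interval. Routes can share a slot exactly when their intervals are disjoint modulo 1.

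Let m ≥ −2 be an integer. A *layout of length m* for a set V of demands consists of such an identification, a set F ⊆ V of *loose* demands, and an interval representing one route of each remaining demand. We require that:

- the intervals are pairwise disjoint on the line and lie in (0, m/2);
- no interval contains two multiples of 1/2.

If m ≤ 0, there are no intervals. The *size* of the layout is S = m + |F|.

**Lemma 3:** Every instance has a layout with no loose demands and with length at most T\* + 4. It can be found in polynomial time.

**Proof:** Let L = ⌊T\*/2⌋ + 1. We first obtain a routing of load at most L in the standard way. The Okamura–Seymour theorem [OS81] applies to planar networks with integral capacities and demands, with all terminals on one face, and with an even sum of capacity and demand at each node. It states that the cut condition then guarantees an integral routing.

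Pair consecutively the nodes that are endpoints of an odd number of demands, and add an auxiliary demand for each pair. The auxiliary demands have disjoint routes. Every cut now separates an even number of demands that is at most T\* + 2, and hence at most 2L. A node set with 2j boundary edges is a union of j paths, so it separates at most 2jL demands. The theorem therefore gives a routing of load at most L, which can be computed in polynomial time [Fra85], [SSW98]. Discard the auxiliary demands.

Next we apply the uncrossing argument behind parallel routings [CCS97]. Fix an edge e. Among the routes through e, take one that extends farthest clockwise, ending at node p. If p is interior to another route through e, these two routes cover the ring. Reversing both increases no load and decreases the load on e. Repeating this, we obtain a node p that is interior to no route through e. (If no route uses e, any node will do.) Place p at 0 and the midpoint of e at 1/2.

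Add single-edge dummy routes until every edge has load exactly L + 1. Regard each route as an arc directed clockwise between its endpoints. Since the load is uniform, every node has equal indegree and outdegree. Since every edge has received a dummy, the digraph is connected.

An Euler tour starting at p winds L + 1 times around the ring. Unroll it onto the line and delete the dummies. The remaining intervals are disjoint and lie in (0, L+1). By the choice of p, none contains two multiples of 1/2. The length of this layout is 2L + 2 ≤ T\* + 4. ■

## 5. The Slotting Problem

We use two procedures. The first fills at most three slots, at a cost of at most 3/4 of a slot per unit of layout size removed. The second finishes the job optimally once the one-cut bound is slightly more than 3/4 of the remaining size.

### 5.1. Filling a Few Slots

**Lemma 4:** Suppose that V has a layout of length m ≥ 1 and size S. For some c ∈ {2,3}, we can place some demands in c slots so that the others have a layout of length at most m − 3 and size at most S − 4c/3.

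**Proof:** For i ≥ 1, let I_i = (s_i, t_i) be the interval containing i/2. If there is none, let I_i be absent and set s_i = t_i = i/2. Set t_0 = 0. Let R_i be the set of intervals inside [t_i, s_{i+1}]. Then

(i−1)/2 ≤ s_i ≤ t_i ≤ (i+1)/2,

and R_i lies in [i/2, (i+1)/2]. Every interval is some I_i or belongs to some R_i.

Let r ≥ 2 be the smallest index with t_{r+1} ≤ s_r + 1. Since t_i = i/2 for i ≥ m, we have r + 1 ≤ max{3, m}. Fill the following slots:

- one with I_r, R_r and I_{r+1};
- one with R_0, I_1 and all R_i with i odd and i < r;
- if r ≥ 3, one with I_2 and all R_i with i even and 2 ≤ i < r.

The first slot is feasible by the choice of r. For the other two, note that t_{i+2} > s_{i+1} + 1 whenever i ≥ 1 and i + 2 < r. Thus R_{i+2}, translated by −1, lies to the right of R_i. After integer translations, the contents of the second slot are disjoint and lie in [0,1]. Those of the third are disjoint and lie in [1/2, 3/2].

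Make I_3, …, I_{r−1} loose. All remaining intervals lie to the right of (r+1)/2. Moving the origin to that point gives a layout of length m − r − 1 ≥ −2. If r = 2, we have used two slots and reduced the size by 3. If r ≥ 3, we have used three slots and reduced the size by at least (r+1) − (r−3) = 4. ■

### 5.2. Attaining the One-Cut Bound

An optimal solution for a single cut may contain many slots that hold just one demand. We can route that demand either way and use the other side of the ring for additional traffic. The next lemma shows that, above the threshold, these slots can absorb the entire remainder of the instance.

**Lemma 5:** Suppose that V has a layout of length m ≥ 1 and size S, and that k = Γ(V) satisfies 4k ≥ 3S + 9. Then V can be routed and slotted in k slots in polynomial time.

**Proof:** Put N = S + 2 = |F| + m + 2, so that

4k ≥ 3N + 3.  (3)

*Part 1: The slots.* Choose a cut for which Y = V ∩ D(e,f) has π(Y) = k. The midpoints of e and f have at most m + 1 representatives in (0, m/2), and each interval of a demand in Y contains one of them. Hence |Y| < N.

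Take M ⊆ Y as in (2). Then 2k = |M| + u, and (3) gives u ≥ 2.

Serve each even component of G(M) in pairs. Give each odd component Q one *spare* slot and (|Q|−1)/2 other slots. We may later choose any member of Q to occupy the spare slot, and serve the rest in pairs. This accounts for exactly k slots.

Call the demands of V \ M *outsiders*. We will put all of them in spare slots.

*Part 2: A Hall condition.* An odd component is *available* until its spare slot is committed, and 𝒜 denotes the set of available components. An outsider is *waiting* until it is placed. It *fits* a component if it is parallel to some member of that component.

For 𝒩 ⊆ 𝒜, let W(𝒩) be the set of waiting outsiders that fit no component of 𝒜 \ 𝒩. We maintain the following invariant.

(H) 𝒜 is nonempty, and |W(𝒩)| ≤ |𝒩| for every proper subset 𝒩 of 𝒜.

To see that (H) holds initially, note that the u − |𝒩| components outside 𝒩 are still components of G(M ∪ W(𝒩)). This graph is disconnected, so Lemma 2 and (1) give

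k ≥ π(M ∪ W(𝒩)) ≥ (|M| + |W(𝒩)| + u − |𝒩|)/2 = k + (|W(𝒩)| − |𝒩|)/2.

Placing outsiders without changing 𝒜 clearly preserves (H).

Call a nonempty proper subset 𝒩 of 𝒜 *tight* if |W(𝒩)| = |𝒩|. By (H) and Hall's theorem, the outsiders in W(𝒩) can then be assigned to distinct components of 𝒩 that they fit. To *settle* 𝒩, put each of these outsiders in the corresponding spare slot, together with a parallel member of the component. Then remove 𝒩 from 𝒜.

Settling preserves (H). Indeed, for a proper subset 𝒩′ of 𝒜 \ 𝒩, the new set W(𝒩′) is the old set W(𝒩 ∪ 𝒩′) \ W(𝒩), which has at most |𝒩′| members. Also, a settled outsider crosses every member of every component that remains available.

If there is no tight set and |𝒜| ≥ 2, then removing any one component Q from 𝒜 preserves (H). This is because the new set W(𝒩′) is the old set W(𝒩′ ∪ {Q}), which has at most |𝒩′| members.

Tight sets can be found by bipartite matching. For distinct Q, Q′ ∈ 𝒜, try to match W(𝒜 \ {Q}) into 𝒜 \ {Q,Q′}. A tight set exists exactly when some attempt fails, and a violated Hall inequality then exhibits one.

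*Part 3: The sweep.* Call a demand *reserved* if it belongs to M or is a settled outsider.

A *window* of a demand H ∈ M is any interval representing either route of H. To *open* a window, put H in the spare slot of its component, using the opposite route, and remove that component from 𝒜. The window is then free for other demands.

Set y_0 = b_0 = 0. For j = 1, 2, …, perform the following step as long as some interval of the layout lies to the right of y_{j−1}.

**Step j(a).** If j ≥ 3 and y_{j−1} ≥ s_{j−2} + 1, reuse the spare slot of step j − 2, with window

(a_j, c_j) = (a_{j−2} + 1, c_{j−2} + 1).

Otherwise, settle tight sets until none remains. Then consider all windows of members of available components whose left end is less than b_{j−1}. Open one whose left end is largest, and call it (a_j, c_j).

**Step j(b).** Scan the intervals to the right of y_{j−1} in order. Put them in this spare slot as long as they are unreserved and end at or before c_j. Let (s,t) be the first interval that fails this test.

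- If (s,t) exists and s < c_j, call it the *blocker* of step j. Set s_j = s, y_j = t and b_j = min{t, c_j}.
- Otherwise the step has no blocker. Set s_j = b_j = c_j and y_j = max{y_{j−1}, c_j}.

A blocker is passed over, so a waiting blocker continues to wait. No interval contains y_j, and b_j ≤ y_j.

We check that the slots are feasible. By induction, a_j ≤ y_{j−1} and a_j ≤ s_j ≤ c_j. The intervals placed in step j lie in [y_{j−1}, s_j], and hence in the window. When a slot is reused, both y_{j−1} and s_j are at least s_{j−2} + 1. After translation into the original window, the intervals placed in successive uses of a slot therefore follow one another without overlap.

It remains to show that the sweep ends, that at least two components are available at every opening, and that the outsiders left waiting can be placed.

*Part 4: Each step advances half a turn.* Consider any moment at which J ≥ 0 steps are complete and (H) holds. Choose an available component Q and a demand H ∈ Q. Apply Lemma 1 with A = Q and with B equal to the set of all other reserved demands. We obtain a cut that separates every reserved demand.

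Choose an interior point of each edge of this cut, avoiding 0. List their representatives on the line as

… < h_0 < 0 < h_1 < h_2 < …,

so that h_{i+2} = h_i + 1. Every interval representing a route of a reserved demand contains exactly one h_i. At most m + 1 of these points lie in (0, m/2).

We claim that, for 1 ≤ j ≤ J,

a_j < h_j < c_j and h_j < b_j < h_{j+1}.  (4)

We use induction on j, starting from h_0 < b_0 < h_1. A reused window contains h_{j−2} + 1 = h_j.

Suppose instead that step j opened a window. By Lemma 1, H has an endpoint represented by a point a < h_{j−1} such that [a, h_{j−1}] contains no endpoint of a demand in B. The point a is the left end of a window of H. Since Q was available and a < b_{j−1}, our choice of window gives a_j ≥ a. The demand whose window was opened belongs to B, because Q is still available. Hence

h_{j−1} < a_j < b_{j−1} < h_j,

and the window contains h_j.

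In either case, h_j < c_j < h_{j+1}. This proves (4) if b_j = c_j. Otherwise the blocker ends at b_j < c_j, so it failed the test by being reserved. It therefore contains some h_i. It starts at or after y_{j−1} > h_{j−1}, so i ≥ j. Thus h_j < b_j < c_j, and (4) follows.

Step j is performed only if y_{j−1} < m/2. By (4), it follows that J ≤ m + 2.

*Part 5: Counting spare slots.* Suppose that, at the moment just considered, either the sweep has ended or step J + 1 is about to open a window. Let w be the number of openings, including the pending one if there is one.

Let Z consist of the following demands:

- the loose demands;
- the blockers of the J completed steps;
- the reserved demands whose intervals lie to the right of y_J.

The intervals in the last group contain distinct points h_i with J < i ≤ m + 1, so there are at most m + 2 − J of them. We may therefore arrange Z in N positions, some possibly empty, with one position for each completed step. The set Z contains every reserved demand, since an interval that has been scanned is either a blocker or has been placed in a window.

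An opening at step j ≥ 3 occurs only when y_{j−1} < s_{j−2} + 1. If steps j − 2 and j − 1 both have blockers, those blockers lie in an interval of length less than 1, so they are parallel. Whether or not both exist, the positions of these two steps can be merged into a single class of at most two parallel demands.

There are at least w − 2 such pairs of consecutive steps, and at least half of them can be chosen disjoint. Since M ⊆ Z,

k = π(M) ≤ π(Z) ≤ N − (w−2)/2.

Consequently,

w ≤ 2(N − k) + 2.  (5)

Let d be the number of settled outsiders, and let v be the number of waiting outsiders in Z. Then |M| + d + v ≤ N. By (3) and (5), the number of components left after all w openings is

u − d − w ≥ (2k − |M| − d) − 2(N − k) − 2 ≥ 4k − 3N − 2 + v ≥ v + 1.  (6)

In particular, a pending opening always leaves a component available. Thus (H) is maintained, and the sweep runs to completion.

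At the end, every waiting outsider is loose or is a blocker, so it belongs to Z. By (6), there are fewer waiting outsiders than available components. Together with (H), this gives Hall's condition for assigning them to distinct components that they fit. Place each in the corresponding spare slot with a parallel member of the component. Choose the occupants of any unused spare slots arbitrarily. All of V is now served in k slots. ■

### 5.3. The Bound on Ring Size

**Theorem 1:** For unit demands,

Γ ≤ C\* ≤ max{Γ, 3T\*/4 + 8}.

A solution that meets the upper bound can be found in polynomial time.

**Proof:** The lower bound is Observation 1. For the upper bound, start with the layout of Lemma 3, whose size S_0 is at most T\* + 4. Let V be the set of demands not yet placed, let m and S be the length and size of its layout, and let U be the number of slots used so far.

Apply Lemma 4 as long as m ≥ 1 and 4Γ(V) ≤ 3S + 8. Throughout this process,

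U + 3S/4 ≤ 3S_0/4.

Just before any application, we have U + Γ(V) ≤ 3S_0/4 + 2. The application increases U by at most 3 and does not increase Γ(V). When the process stops, whether or not any application was made, it follows that

U + Γ(V) ≤ max{Γ, 3S_0/4 + 5} ≤ max{Γ, 3T\*/4 + 8}.  (7)

If m ≥ 1, then 4Γ(V) ≥ 3S + 9, and Lemma 5 serves V with Γ(V) more slots.

Otherwise every demand of V is loose, and we serve V with π(V) slots. Here |V| ≤ S + 2 and S ≥ −2, so

⌈|V|/2⌉ ≤ (S+3)/2 ≤ 3S/4 + 2.

By Lemma 2, the total is at most max{U + Γ(V), 3S_0/4 + 2}. In both cases, (7) gives the result. ■

**Corollary 1:** For unit demands, C\* > 3T\*/4 + 8 if and only if Γ > 3T\*/4 + 8. In that case C\* = Γ, and the algorithm is optimal. In every other case it uses at most 3z\*/2 + 8 slots.

The closing section of [CCS97] suggests the maximum clique size as a surrogate objective for routing. By Observation 1, the smallest clique size over all routings lies between Γ and C\*. Above the threshold, it therefore equals the optimal number of slots.

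**Corollary 2:** For unit demands, let κ be the largest number of pairwise crossing demands. Then

C\* ≤ max{(T\* + κ)/2, 3T\*/4 + 8}.

If T\* > 32, then C\* = T\* if and only if κ = T\*.

**Proof:** The demands missed by a maximum matching in G(D(e,f)) cross pairwise. Hence Γ ≤ (T\* + κ)/2, and Theorem 1 gives the inequality. The last statement follows because κ ≤ C\* ≤ T\*, and because 3T\*/4 + 8 < T\* when T\* > 32. ■

### 5.4. Limits of the Bound

**Observation 2:** The coefficient 3/4 in Theorem 1 is best possible. There are arbitrarily large instances with Γ = T\*/2 and C\* = 3T\*/4 − 1.

**Proof:** Take a ring with 3q − 1 nodes, where q ≥ 2, and let t be even. For each node i, take t demands between i and i + q, with indices read cyclically.

The short routes give load qt, and a cut with q nodes on one side separates 2qt demands. Thus T\* = 2qt. Identical demands can be paired, so Γ = qt. Every route has at least q edges, so a slot holds at most two demands. Pairing identical demands is therefore optimal, and C\* = (3q−1)t/2. Now take t = 2. ■

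In this example κ ≤ 3q − 1, however large t is. For the other term in Corollary 2, take κ pairwise crossing diameters and repeat each an odd number of times. Then C\* = (T\* + κ)/2. Together, these examples show that for each fixed 0 < ρ ≤ 1, the asymptotic worst value of C\*/T\* over instances with κ ≤ ρT\* is exactly

max{3/4, (1+ρ)/2}.

We finally turn to demands that have larger sizes and must be routed in one direction, as in the general DRSP. If all have the same size d, Theorem 1 carries over with every quantity multiplied by d. Replicating the unit solution d times gives the upper bound, and the overlapping routes of Observation 1 give the lower bound. With unequal sizes, the situation changes.

**Observation 3:** For unsplittable demands of unequal sizes, one cut need not determine the optimum, even when C\* = T\* − 1 and T\* is arbitrarily large.

**Proof:** On a ring with six nodes, take a demand (1,3) of size d, and unit demands (1,2), (2,3), (2,5) and (4,6).

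If the large demand takes its short route, its d slots are unavailable to the three demands that end at node 2. These need two more slots. If it takes its long route, its slots are unavailable to (2,5) and (4,6), which cross. Thus C\* ≥ d + 2.

The demands (1,2), (2,3) and (4,6) have disjoint routes, so every cut fails to separate at least one of them. Without (4,6), the large demand can take its long route and share a slot with both (1,2) and (2,3). Without (1,2) or without (2,3), it can take its short route and share a slot with (4,6), while the other two unit demands share one more slot.

Hence the demands across any cut need at most d + 1 slots, and C\* = d + 2. The cut formed by edges (1,2) and (4,5) shows that T\* = d + 3. ■

## 6. Concluding Remarks

For unit demands, the range T\*/2 ≤ C\* ≤ T\* divides at its midpoint, up to an additive constant. Above that point, the size of the ring is the solution of a matching problem on one cut. Below it, the examples of Observation 2 show that the ring as a whole can cost much more than any cut. A planner can therefore obtain, in polynomial time, either a design within 3z\*/2 + 8 slots or an optimal design together with a cut that certifies it.

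We have not tried to minimize the constant 8. Observation 2 shows only that it cannot be taken below −1. Observation 3 rules out the exact formula for general unsplittable demands, but it leaves open whether Corollary 2 holds for them, with κ measured by total demand and with an additive term proportional to the largest demand.
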